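# Width-Independent Generalization Bounds for Deep Networks in the Feature Learning Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** For randomly initialized neural networks, generalization bounds that survive the infinite-width limit are known when the network has two layers or behaves like a kernel method. For deep networks that learn features, the available bounds grow with the width. We remove this dependence. Consider a fully connected network of any fixed depth, with Gaussian initialization and mean-field scaling, trained on $n$ examples by noisy gradient descent with weight decay. For smooth bounded activations we show that its generalization gap is $\tilde O(n^{-1/2})$, uniformly in the width, the input dimension and the training time. For ReLU and all other Lipschitz activations we obtain a rate $n^{-c}$ with an absolute exponent. We also prove width-independent uniform convergence over Frobenius balls around the initialization, which answers a question of Nagarajan and Kolter. The main tool is a compression lemma: a trained network of width $m$ can be imitated to accuracy $\tilde O(N^{-1/2})$ by a network of width $N$ that carries only a fraction $N/m$ of its information.

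## 1 Introduction

Very wide neural networks often generalize as well as narrow ones, and a central aim of deep learning theory is to explain this. The neural tangent kernel (NTK) gives an explanation when the hidden features barely move (Jacot et al., 2018; Cao and Gu, 2019).

Chen, Cao, Gu and Zhang (2020) proposed a more flexible principle. Noisy gradient descent with weight decay moves individual weights far from their initial values, but it keeps the *distribution* of a neuron at bounded KL-divergence from the initialization. For infinitely wide two-layer networks with output scale $\alpha$, they showed that a divergence $M\le 1/2$ gives Rademacher complexity $O(\alpha\sqrt{M/n})$. Their proof uses the linearity of the network in the neuron distribution, which fails once there is a second hidden layer.

For general architectures, Harel et al. (2025) bound the generalization gap at all times by about $\sqrt{\beta/n}$, where $\beta$ is the inverse temperature. In the feature learning regime, however, $\beta$ is proportional to the width $m$, so this bound is vacuous for wide networks. Norm-based bounds also grow with $m$ in this regime. This leaves the following question:

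> *Does a deep network that learns features generalize from a number of examples that is independent of its width?*

We show that it does. Our contributions are the following.

- For smooth bounded activations, noisy gradient descent with weight decay has generalization gap $\tilde O(n^{-1/2})$ at every fixed depth, uniformly in width, dimension and time. The underlying Rademacher bound is optimal, up to logarithms, in both $n$ and the information per neuron.
- For every Lipschitz activation the gap is $O(n^{-c})$. Consequently, at equilibrium the algorithm agnostically learns deep ReLU networks of bounded norm, with a sample size independent of width and dimension.
- Noise is not essential. We prove width-independent uniform convergence over the Frobenius ball in which feature learning takes place, and an $\tilde O(n^{-1/2})$ bound for gradient flow.

These results concern generalization. We make no claim that training is fast.

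**Notation.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. For an $n$-tuple of scalars or vectors, $\|u\|_n^2=n^{-1}\sum_i|u_i|^2$. Scalar functions act on vectors entrywise. The positive constants $C,c$ may change from line to line. They are absolute, except that they may depend on $G$ when Assumption 4.2 is in force.

## 2 Related Work

Mou et al. (2018) and Li et al. (2020) proved stability bounds for noisy gradient methods. These grow with the training time or exponentially with $\beta$. Harel et al. (2025) removed both dependences using the second law of thermodynamics, and Lemma 5.1 below is a version of their observation. Tsipory et al. (2026) prove convergence of Langevin dynamics on deep networks through an NTK lower bound. Our problem is to show that a total information of order $m$ is harmless.

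Around a Gaussian initialization, the bounds of Bartlett et al. (2017) and Golowich et al. (2018) grow polynomially with $m$ in the feature learning regime. The bounds of Daniely and Granot (2019) and Magen and Shamir (2023) for deep networks depend on the curvature of the activation, which is of order $\sqrt m$ once features are normalized. Nagarajan and Kolter (2019) asked whether distance from a random initialization controls capacity independently of the width, and proved this for linear networks. Width-free bounds are also known for global minimizers of noiseless regularized objectives (Wei et al., 2019) and for networks of bounded path norm (E and Wojtowytsch, 2020). Neither setting contains the random hidden matrices of a standard initialization.

Our scaling is the maximal update parametrization of Yang and Hu (2021). The description of a deep network by kernels and per-neuron divergences appears in Yang et al. (2023). Our proofs also draw on the coupling of networks through their kernels (Basteri and Trevisan, 2024; Guth et al., 2024), generalization by compression (Arora et al., 2018), relative spectral bounds for random features (Bach, 2017), and the chaining of information bounds (Asadi et al., 2018).

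## 3 Problem Setting and Preliminaries

A network with $L\ge1$ hidden layers of width $m\ge2$ has weights $W=(W^1,\dots,W^L,a)$, where $W^1\in\mathbb R^{m\times d}$, $W^l\in\mathbb R^{m\times m}$ for $l\ge2$, and $a\in\mathbb R^m$. For an output scale $\alpha\ge1$, it computes
$$
h^0(x)=x,\qquad h^l(x)=\frac{1}{\sqrt m}\,\sigma\big(W^lh^{l-1}(x)\big),\qquad f_W(x)=\frac{\alpha}{\sqrt m}\langle a,h^L(x)\rangle .
$$
Under the initialization $p_0$, all weights are independent standard Gaussians. The case $L=1$ is the network of Chen et al. (2020). The choice $\alpha=\sqrt m$ is the NTK scaling, and $\alpha=1$ is the feature learning scaling.

Let $S=\{(x_i,y_i)\}_{i=1}^n$ be an i.i.d. sample from a distribution $\mathcal D$. The training loss is $\mathcal L_S(W)=n^{-1}\sum_i\ell_{\rm tr}(f_W(x_i),y_i)$, where $\ell_{\rm tr}\ge0$ is locally Lipschitz in its first argument.

> **Algorithm 1 (noisy gradient descent with weight decay $\lambda>0$).** Draw $W_0\sim p_0$. With step size $\eta$ and independent $\zeta_k\sim p_0$, repeat
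> $$W_{k+1}=W_k-\eta\big(m\nabla\mathcal L_S(W_k)+\lambda W_k\big)+\sqrt{2\lambda\eta}\,\zeta_k .$$

Like Chen et al., we study the continuous-time limit, but we keep the width finite:
$$
dW_t=-\big(m\nabla \mathcal L_S(W_t)+\lambda W_t\big)dt+\sqrt{2\lambda}\,dB_t,\qquad W_0\sim p_0. \tag{3.1}
$$
This is the reversible diffusion with invariant distribution $\pi_S\propto e^{-m\mathcal L_S/\lambda}p_0$. Its inverse temperature is $\beta=m/\lambda$.

We evaluate the network with a loss $\ell$, which may differ from $\ell_{\rm tr}$. Let $\mathcal R_{\mathcal D}$ and $\mathcal R_S$ be the corresponding population and empirical risks, and put
$$
\operatorname{gap}(W)=|\mathcal R_{\mathcal D}(W)-\mathcal R_S(W)|,\qquad \delta_b=\mathbb P\big(\mathcal L_S(W_0)>b\big).
$$

## 4 Main Results

The first assumption holds throughout the paper.

**Assumption 4.1.** Inputs satisfy $|x|\le1$. The loss $\ell$ takes values in $[0,1]$ and is $1$-Lipschitz in its first argument.

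A ramp loss qualifies, so the results also bound the classification error.

**Assumption 4.2.** The functions $\sigma,\sigma',\sigma'',\sigma'''$ are bounded in absolute value by a constant $G\ge1$.

This follows from the activation assumption of Chen et al., and covers tanh and the sigmoid. We use it only for the rate $n^{-1/2}$.

### 4.1 Generalization Bounds for Noisy Gradient Descent

**Theorem 4.3.** Under Assumption 4.2, let $0<\lambda\le m$, $b\ge1$ and $M=b/\lambda$. Then the solution of (3.1) satisfies, for every $t\ge0$,
$$
\mathbb E\operatorname{gap}(W_t)\le \alpha\,\big(C(1+M)\big)^{L/2}\sqrt{\frac Mn}\,\log^{5/2}\!\Big(2n+\frac1M\Big)+\frac1{\sqrt n}+\delta_b .
$$

If $\ell_{\rm tr}\le1$, then $\delta_1=0$. For the square loss with $|y|\le1$, inequality (A.2) below gives $\delta_4\le\sqrt2\exp(-m/(4\alpha^2G^2))$.

For fixed $\alpha,\lambda,L$, the main term is $\tilde O(n^{-1/2})$ however large $m,d,t$ are. The bound of Harel et al. is of order $\sqrt{m/n}$ in this regime. In the NTK regime, with $\alpha=\sqrt m$ and $\beta\le m$, Theorem 4.3 recovers their rate $\sqrt{\beta/n}$ up to logarithms.

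**Theorem 4.4.** Let $\sigma$ be $1$-Lipschitz with $|\sigma(0)|\le1$. With $\lambda,b,M$ as above, for every $t\ge0$,
$$
\mathbb E\operatorname{gap}(W_t)\le\alpha\,\big(C(1+M)\big)^{CL}\,n^{-c}+\delta_b .
$$

The exponent $c$ is small and we have not optimized it, but it does not depend on the depth. Both theorems use the dynamics only through the invariance of $\pi_S$. They therefore also hold for Metropolis-adjusted versions of Algorithm 1, at any step size.

**Corollary 4.5.** Let $\sigma$ be the ReLU, $\alpha=1$, $\ell_{\rm tr}=\ell$ and $\lambda\le1$. Let $g(x)=\langle v,\sigma(V^L\cdots\sigma(V^1x))\rangle$ be any network with widths at most $k\le m$ and $|v|^2+\sum_l\|V^l\|_F^2\le D$. Then
$$
\limsup_{t\to\infty}\mathbb E\,\mathcal R_{\mathcal D}(W_t)\le\mathcal R_{\mathcal D}(g)+\frac{\lambda D}2+\Big(\frac C\lambda\Big)^{CL}n^{-c}+(L+1)(1+\sqrt D)^L\sqrt{\frac km}.
$$

For $D\ge1\ge\epsilon$, taking $\lambda=\epsilon/D$ shows that $(CD/\epsilon)^{CL}$ examples give excess risk $\epsilon$ at all sufficiently large widths.

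### 4.2 Generalization Bounds without Noise

**Theorem 4.6.** Let $\sigma$ be as in Theorem 4.4, and let $W_0\sim p_0$ be independent of $S$. For every $R\ge1$,
$$
\mathbb E\sup_{\|W-W_0\|_F\le R\sqrt m}\operatorname{gap}(W)\le\alpha\,(CR)^{CL}\,n^{-c/L}.
$$

This ball allows every neuron to move by a constant amount, and the theorem applies to any algorithm whose output lies in it. For ReLU and $\alpha=1$, dividing the weights by $\sqrt m$ gives an ordinary network with $N(0,1/m)$ initialization and a ball of radius $R$. This answers the question of Nagarajan and Kolter (2019) for networks without biases.

**Theorem 4.7.** Under Assumption 4.2, let $\ell_{\rm tr}$ be $C^2$ in its first argument, with first and second derivatives bounded by $1$. Let $\dot W_t=-m\nabla\mathcal L_S(W_t)$ and $W_0\sim p_0$. For $b,t\ge1$,
$$
\mathbb E\operatorname{gap}(W_t)\le(C\alpha bt)^{CL^2}\,\frac{\log^{5/2}(2n)}{\sqrt n}+\delta_b+(L+1)e^{-m}.
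$$

## 5 Proof Sketch of the Main Results

We derive the main results from six lemmas, all of which are proved in the appendix.

### 5.1 Proof Sketch of Theorem 4.3

Let $\mathcal P(M)$ be the set of distributions $\rho$ over weights with $\rho\le e^{Mm}p_0$. Thus $M$ measures information per unit of width. With independent uniform signs $\xi_i$, define
$$
\mathfrak R_n(M)=\sup_S\ \mathbb E_\xi\sup_{\rho\in\mathcal P(M)}\mathbb E_{W\sim\rho}\Big[\frac1n\sum_i\xi_i\,\ell(f_W(x_i),y_i)\Big].
$$

**Step 1: Reduction to the class $\mathcal P(M)$.**

**Lemma 5.1.** For every $t$, the solution of (3.1) satisfies $\mathbb P(W_t\in\cdot\,,\ \mathcal L_S(W_0)\le b\mid S)\le e^{bm/\lambda}p_0$.

**Lemma 5.2.** Let $Mm\ge1$. If random weights $W$ and an event $E$ satisfy $\mathbb P(W\in\cdot\,,E\mid S)\le e^{Mm}p_0$, then
$$\mathbb E\operatorname{gap}(W)\le4\mathfrak R_n(2M)+n^{-1/2}+\mathbb P(E^c).$$

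**Step 2: Narrow copies of a wide network.** Fix the inputs, and identify a function with its vector of values on them. Let $Q_N$ be the joint law of all preactivations on these inputs, together with the output weights, for a freshly initialized network of width $N$. These variables determine that network's output vector.

**Lemma 5.3.** Under Assumption 4.2, one can construct variables $Z_N$, for every power of two $N\le m/2$, from $W$ and independent auxiliary randomness, with the following properties. Let $f_N$ be the output vector determined by $Z_N$. Whenever the law of $W$ belongs to $\mathcal P(M)$:

(a) $\big(\mathbb E\|f_W-f_N\|_n^2\big)^{1/2}\le\alpha\,(C(1+M))^{L/2}\log(2N)\sqrt{\log(2n)/N}$.

(b) $D_{\rm KL}(\operatorname{law}Z_N\,\|\,Q_N)\le NM$. If $2N\le m/2$, then also $D_{\rm KL}(\operatorname{law}(Z_N,Z_{2N})\,\|\,Q_N\otimes Q_{2N})\le3NM$.

This is the central step. Simply deleting neurons changes the next layer's preactivations by order one. We instead couple the wide and narrow preactivations so that their difference has a covariance of small *spectral* norm. We then show that a Gaussian layer preserves this weak closeness, even under a change of measure as large as $e^{Mm}$.

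**Step 3: Chaining over widths.**

**Lemma 5.4.** Suppose that, for every $\xi$, the law of $Z$ given $\xi$ has KL-divergence at most $\kappa$ from one fixed distribution. Then every $U=U(Z)\in\mathbb R^n$ satisfies
$$n^{-1}\mathbb E\langle\xi,U\rangle\le2\sqrt{(\kappa+1)/n}\ \big(\mathbb E\|U\|_n^2\big)^{1/2}.$$

The increment $f_{2N}-f_N$ has size $\tilde O(N^{-1/2})$ and carries $O(N)$ information. Each doubling of the width therefore costs $\tilde O(n^{-1/2})$, which leads to the following bound.

**Lemma 5.5.** Under Assumption 4.2, for $M\ge2/m$,
$$
\mathfrak R_n(M)\le\alpha\,(C(1+M))^{L/2}\sqrt{M/n}\,\log^{5/2}(2n+1/M).
$$
Conversely, let $\sigma=\tanh$, $\alpha=1$, $d\ge n$, $M\ge L+1$ and $\ell(f,y)=\min\{1,\max\{0,\frac12+f\}\}$. Then
$$
\liminf_{m\to\infty}\mathfrak R_n(M)\ge c^L\min\big\{1,\ (M/(L+1))^{(L+1)/2}n^{-1/2}\big\}.
$$

*Proof of Theorem 4.3.* We have $Mm=bm/\lambda\ge1$. By Lemma 5.1, Lemma 5.2 applies with $E=\{\mathcal L_S(W_0)\le b\}$. Now bound $\mathfrak R_n(2M)$ by Lemma 5.5. ∎

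### 5.2 Proof Sketch of Theorem 4.4

For Lipschitz activations, we summarize each layer by $k$ linear coordinates and the norm of the remainder. The next layer sees this remainder essentially as Gaussian noise.

**Lemma 5.6.** Let $\sigma$ be as in Theorem 4.4, $M\ge1$, $k\in\mathbb N$ and $m\ge\max\{k^2,\log n\}$. For any fixed inputs there is a set $\mathcal H\subset\mathbb R^n$ with $\log|\mathcal H|\le(CM)^{CL}k^C$ such that
$$
p_0\Big(\min_{u\in\mathcal H}\|f_W-u\|_n>\alpha(CM)^{CL}k^{-1/2}\Big)\le CLe^{-2Mm}.
$$

*Proof of Theorem 4.4.* By Lemmas 5.1 and 5.2 and the monotonicity of $\mathfrak R_n$, it suffices to show
$$
\mathfrak R_n(M)\le\alpha(CM)^{CL}n^{-c}\qquad(M\ge1). \tag{5.1}
$$
If $m<\sqrt n$, Lemma 5.4 with $Z=W$ gives $\mathfrak R_n(M)\le3\sqrt M\,n^{-1/4}$.

Otherwise apply Lemma 5.6 with $k=\lfloor n^{c_0}\rfloor$, for a small absolute $c_0\le1/4$. Under any $\rho\in\mathcal P(M)$, the exceptional set has probability at most $CLe^{-m}$. Massart's finite class bound gives
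$$
\mathfrak R_n(M)\le\alpha(CM)^{CL}k^{-1/2}+\sqrt{2\log|\mathcal H|/n}+CLe^{-m},
$$
and (5.1) follows. ∎

*Proof of Corollary 4.5.* Pad the weights of $g$ with zeros to obtain an array $V$ of the same shape as $W$. Let $q$ be the law of $\sqrt mV+\Xi$, where $\Xi\sim p_0$. Then $D_{\rm KL}(q\|p_0)\le mD/2$.

Under $q$, homogeneity gives $h^l=\sigma(V^lh^{l-1}+m^{-1/2}\Xi^lh^{l-1})$, so $(\mathbb E|h^l|^2)^{1/2}\le(1+\sqrt D)^l$. Let $e_l$ be the root mean square distance between the first $k$ coordinates of $h^l$ and layer $l$ of $g$, with $e_0=0$. Then
$$e_l\le\sqrt D\,e_{l-1}+\sqrt{k/m}\,(1+\sqrt D)^{l-1}.$$
The same recursion holds at the output. Hence $\mathbb E_q|f_W(x)-g(x)|$ is at most the last term of the corollary.

The Gibbs variational principle gives $\mathbb E_{\pi_S}\mathcal L_S\le\mathbb E_q\mathcal L_S+\lambda D/2$. Since $\pi_S$ is a bounded perturbation of a Gaussian, the law of $W_t$ given $S$ converges to $\pi_S$ in total variation. Average over $S$ and apply Theorem 4.4 with $b=1$. ∎

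### 5.3 Proofs of Theorems 4.6 and 4.7

*Proof of Theorem 4.6.* Let $W=W_0+\Delta$ be a measurable maximizer of the gap over the ball. For $\eta\in(0,1]$ and an independent $\Xi\sim p_0$, put
$$\tilde W=\sqrt{1-\eta^2}\,W_0+\eta\,\Xi+\Delta .$$
Given $(S,W_0)$, the likelihood ratio of $\tilde W$ against the same variable with $\Delta=0$ is
$$\exp\big(\langle\Xi,\Delta\rangle/\eta+\|\Delta\|_F^2/(2\eta^2)\big).$$
This is at most $e^{R^2m/\eta^2}$ on $E=\{\langle\Xi,\Delta\rangle\le R^2m/(2\eta)\}$, and $\mathbb P(E^c)\le4\eta^2$ by Chebyshev's inequality. After averaging over $W_0$, the variable with $\Delta=0$ has law $p_0$. So Lemma 5.2 applies to $\tilde W$ with $M=R^2/\eta^2$.

Let $x$ be a training input or a fresh input, and write $W^{L+1}=a$. For $l\ge2$ put $b_l=1+R+(\|W_0^l\|+\|\Xi^l\|)/\sqrt m$. Define $b_1$ in the same way, using $|W_0^1x|+|\Xi^1x|$. Induction gives
$$|h^l(x)|\le b_1\cdots b_l,\qquad|\tilde h^l(x)-h^l(x)|\le l\eta\, b_1\cdots b_l .$$
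The $b_l$ are independent and have means at most $R+5$. Hence $\mathbb E|f_{\tilde W}(x)-f_W(x)|\le\alpha\eta(L+1)(R+5)^{L+1}$. By (5.1),
$$
\mathbb E\operatorname{gap}(W)\le\alpha\eta(CR)^{L+1}+\alpha(CR^2/\eta^2)^{CL}n^{-c}.
$$
Choose $\eta=n^{-c/(4CL)}$. ∎

*Proof of Theorem 4.7.* We track the density of the flow, as in Clerico et al. (2025). Energy dissipation gives $\|W_s-W_0\|_F^2\le sm\mathcal L_S(W_0)$, so the flow is global. Let $p_t$ be the density of $W_t$ given $S$. Liouville's formula gives
$$
\log\frac{p_t}{p_0}(W_t)=m\int_0^t\big(\operatorname{tr}\nabla^2\mathcal L_S(W_s)-\langle W_s,\nabla\mathcal L_S(W_s)\rangle\big)ds. \tag{5.2}
$$
Consider the quantities $|a|$, $\|W^l\|$ for $l\ge2$, and $\|(W^1x_i)_i\|_n$. Let $E$ be the event that all of them are initially at most $4\sqrt m$ and that $\mathcal L_S(W_0)\le b$. Gaussian concentration gives $\mathbb P(E^c)\le\delta_b+(L+1)e^{-m}$. On $E$, they stay below $B\sqrt m$ until time $t$, where $B=4+\sqrt{bt}$.

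Write $f_W(x)=F_l(z^l)$, where $z^l=W^lh^{l-1}(x)$. Then $F_L(z)=\alpha\langle a,\sigma(z)\rangle/m$ and $F_l(z)=F_{l+1}(W^{l+1}\sigma(z)/\sqrt m)$. The chain rule gives $|\nabla F_l|\le\alpha(GB)^L/\sqrt m$. In nuclear norm it gives
$$
\|\nabla^2F_L\|_*\le\alpha GB,\qquad\|\nabla^2F_l\|_*\le G^2B^2\|\nabla^2F_{l+1}\|_*+GB\sqrt m\,|\nabla F_{l+1}|.
$$
Moreover,
$$\operatorname{tr}\nabla_W^2f=\sum_l|h^{l-1}|^2\operatorname{tr}\nabla^2F_l,\qquad\langle W,\nabla_Wf\rangle=f+\sum_l\langle z^l,\nabla F_l\rangle .$$
The integrand in (5.2) is therefore at most $\alpha^2(CB)^{2L}$ on $E$. Apply Lemmas 5.2 and 5.5 with $M=t\alpha^2(CB)^{2L}$. ∎

## 6 Conclusion

The generalization of a deep network with Gaussian initialization is controlled by the information it acquires per neuron, even when the total information far exceeds the sample size. This extends the distributional viewpoint of Chen et al. (2020) to every depth and to the feature learning regime. It remains open whether Theorems 4.4 and 4.6 hold with the rate $\tilde O(n^{-1/2})$.

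## Appendix A: Proof of Lemmas in Section 5

### A.1 Proof of Lemma 5.1

The measure $\mathbf 1\{\mathcal L_S\le b\}p_0$ is dominated by $e^{bm/\lambda}e^{-m\mathcal L_S/\lambda}p_0$. The latter measure is invariant and is at most $e^{bm/\lambda}p_0$. Markov kernels preserve domination. ∎

### A.2 Proof of Lemma 5.2

Put $\Phi=\mathcal R_{\mathcal D}-\mathcal R_S$. Restrict $\mathbb P(W\in\cdot\,,E\mid S)$ to $\{\Phi>0\}$ and to $\{\Phi<0\}$. Complete each restriction to a probability measure by adding a multiple of $p_0$. Both results lie in $\mathcal P(2M)$, since $e^{Mm}+1\le e^{2Mm}$. Thus
$$
\mathbb E\big[|\Phi(W)|\mathbf 1_E\mid S\big]\le\sup_{\rho\in\mathcal P(2M)}\mathbb E_\rho\Phi+\sup_{\rho\in\mathcal P(2M)}\mathbb E_\rho[-\Phi]+|\mathbb E_{p_0}\Phi|.
$$
The class $\mathcal P(2M)$ does not depend on $S$. By symmetrization, each supremum has expectation at most $2\mathfrak R_n(2M)$. The last term has expectation at most $n^{-1/2}$. ∎

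### A.3 Proof of Lemma 5.3

Call an $n\times n$ positive semidefinite matrix with diagon at most $G^2$ a *kernel*. For kernels $K,K'$ define
$$
\mathsf d(K,K')=\min\big\|n^{-1}\operatorname{Cov}(z-z')\big\|^{1/2}+\|\operatorname{diag}K-\operatorname{diag}K'\|_n ,
$$
where the minimum is over jointly Gaussian pairs with $z\sim N(0,K)$ and $z'\sim N(0,K')$. This is a semialgebraic minimization over a compact set of cross-covariances, so an optimal coupling can be chosen measurably.

We have $\mathsf d\le C$, and gluing couplings gives the triangle inequality. If $K=HH^\top$ and $K'=H'H'^\top$ with $H,H'$ of equal shape, the first term of $\mathsf d$ is at most $\|H-H'\|/\sqrt n$.

The next two lemmas are proved in Appendix B.

**Lemma A.1.** Let $(z_j,z_j')$, $j\le m$, be independent draws from an optimal coupling of kernels $K,K'$. Let $\chi\in\{\sigma,\sigma^2\}$, and let $Y$ be the matrix with columns $(\chi(z_j')-\chi(z_j))/\sqrt n$. For $u>0$, with probability at least $1-e^{-u}$,
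$$\|Y\|\le C\big(1+\sqrt{m+u}\ \mathsf d(K,K')\big).$$

**Lemma A.2.** Let $K$ be the average of $v_jv_j^\top$ over fixed vectors $v_1,\dots,v_m\in[-G,G]^n$. Let $\hat K$ be the average over a uniformly random subset of $N$ indices. Then
$$\big(\mathbb E\,\mathsf d(K,\hat K)^2\big)^{1/2}\le C\Lambda_N,\qquad\Lambda_N:=\log(2N)\sqrt{\log(2n)/N}.$$

**Construction.** Let $z_j^l\in\mathbb R^n$ be the preactivation vector of neuron $j$ in layer $l$. Let $K_0$ be the Gram matrix of the inputs, and put $K_l=m^{-1}\sum_j\sigma(z^l_j)\sigma(z^l_j)^\top$. Under $p_0$, given the earlier layers, the $z_j^l$ are i.i.d. $N(0,K_{l-1})$.

Draw independent uniform permutations $\varpi_1,\dots,\varpi_L$ of $\{1,\dots,m\}$. For a given $N$, let $J_l=\varpi_l(\{N,\dots,2N-1\})$, listed in that order. Different powers of two use disjoint sets of neurons. Starting from $\hat K_0=K_0$, do the following for $l=1,\dots,L$.

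1. For every $j\le m$, use fresh randomness to draw $\hat z_j^l$ from the conditional law of $z'$ given $z=z_j^l$ in the optimal coupling of $K_{l-1}$ and $\hat K_{l-1}$.
2. Put $\hat K_l=N^{-1}\sum_{j\in J_l}\sigma(\hat z^l_j)\sigma(\hat z^l_j)^\top$.

Let $Z_N$ consist of $(\hat z_j^l)_{j\in J_l}$ for $l\le L$, together with $(a_j)_{j\in J_L}$. Thus $f_N=\alpha N^{-1}\sum_{j\in J_L}a_j\sigma(\hat z^L_j)$.

**Proof of (a).** Let $W\sim\rho\in\mathcal P(M)$. Let $\tilde K_l$ be the average of $\sigma(\hat z_j^l)\sigma(\hat z_j^l)^\top$ over all $m$ indices. Let $Y_\sigma,Y_{\sigma^2}$ be the matrices of Lemma A.1 built from the pairs $(z_j^l,\hat z_j^l)$. Then
$$\mathsf d(K_l,\tilde K_l)\le\big(\|Y_\sigma\|+\|Y_{\sigma^2}\|\big)/\sqrt m .$$

Apply Lemma A.1 under $p_0$, conditionally on the earlier layers and their auxiliary variables, with $u=(M+1)m$. Passing to $\rho$ multiplies probabilities by at most $e^{Mm}$. So with probability at least $1-2e^{-m}$,
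$$
\frac{\|Y_\sigma\|+\|Y_{\sigma^2}\|}{\sqrt m}\le\frac C{\sqrt m}+C\sqrt{1+M}\ \mathsf d(K_{l-1},\hat K_{l-1}). \tag{A.1}
$$
The left side is always at most $C$.

The set $J_l$ is independent of $(\hat z_j^l)_{j\le m}$, so Lemma A.2 applies to $\tilde K_l$ and $\hat K_l$. Hence $\epsilon_l=(\mathbb E\,\mathsf d(K_l,\hat K_l)^2)^{1/2}$ satisfies
$$\epsilon_0=0,\qquad\epsilon_l\le C\sqrt{1+M}\,\epsilon_{l-1}+C\Lambda_N .$$

For the output, the same change of measure gives, for $u\ge0$,
$$\mathbb P\big(|a|>C\sqrt{(1+M)m}+u\big)\le e^{-m-u^2/2}.$$
Let $\tilde f=\alpha m^{-1}\sum_{j\le m}a_j\sigma(\hat z_j^L)$. Then $\|f_W-\tilde f\|_n\le\alpha|a|\,\|Y_\sigma\|/m$, with $Y_\sigma$ taken at layer $L$. Combine (A.1) with the bound on $|a|$, using Cauchy–Schwarz on the exceptional event. This yields
$$\big(\mathbb E\|f_W-\tilde f\|_n^2\big)^{1/2}\le C\alpha\sqrt{(1+M)/m}+C\alpha(1+M)\epsilon_{L-1}.$$
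Finally, $f_N$ averages a random subset of the terms of $\tilde f$, so
$$\mathbb E\|\tilde f-f_N\|_n^2\le\alpha^2G^2\,\mathbb E|a|^2/(mN)\le C\alpha^2(1+M)/N.$$
Solving the recursion for $\epsilon_{L-1}$ proves (a).

**Proof of (b).** We use Han's inequality in the following form. If $\gamma$ is a product distribution on $m$ coordinates and $J$ is a uniformly random set of $k$ coordinates, then every $\nu$ satisfies
$$\mathbb E_JD_{\rm KL}(\nu_J\|\gamma_J)\le\tfrac kmD_{\rm KL}(\nu\|\gamma).$$

Regard $a_j$ as part of row $j$ of $W^L$, and expand the divergence of $(Z_N,Z_{2N})$ over layers by the chain rule. In the $l$-th term, the reference law is a product of Gaussians. Their covariances are the two kernels $\hat K_{l-1}$, which are functions of the earlier layers of $(Z_N,Z_{2N})$.

By convexity, this term can only increase if we condition instead on $W^{<l}$, the auxiliary variables of those layers, and $\varpi_l$. Under this conditioning, $W^l$ has law $\rho(\cdot\mid W^{<l})$. Layer $l$ of $(Z_N,Z_{2N})$ is then the image of $3N$ distinct rows of $W^l$ under a Markov kernel. By construction, that kernel maps independent standard Gaussian rows to the reference law.

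Data processing, followed by Han's inequality for the average over $\varpi_l$, bounds the term by
$$\frac{3N}m\,\mathbb E\,D_{\rm KL}\big(\rho(W^l\in\cdot\mid W^{<l})\,\big\|\,N(0,I)\big).$$
These bounds sum to $(3N/m)D_{\rm KL}(\rho\|p_0)\le3NM$. The argument for $Z_N$ alone is identical, with $N$ rows. ∎

### A.4 Proof of Lemma 5.4

Let $\hat U=U/|U|$, with $\hat U=0$ when $U=0$. Every fixed $v$ with $|v|\le1$ satisfies $\mathbb E_\xi e^{\langle\xi,v\rangle^2/4}\le\sqrt2$. The Donsker–Varadhan inequality for the joint law of $(\xi,Z)$ therefore gives $\mathbb E\langle\xi,\hat U\rangle^2\le4(\kappa+1)$. Conclude by Cauchy–Schwarz. ∎

### A.5 Proof of Lemma 5.5

**Upper bound.** Fix $S$, and let $W$ given $\xi$ have any law in $\mathcal P(M)$. Write $\ell(f)=(\ell(f(x_i),y_i))_i$, which is $1$-Lipschitz for $\|\cdot\|_n$.

Let $N_0$ be the largest power of two not exceeding $\max\{1,1/M\}$. Then $N_0\le m/2$ and $N_0M>1/2$. Let $N_1$ be the largest power of two not exceeding $\min\{nN_0,m/2\}$. For $N\le N_1$, the bound of Lemma 5.3(a) is at most $A/\sqrt N$, where
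$$A=\alpha(C(1+M))^{L/2}\log^{3/2}(2n+1/M).$$
Summing over powers of two, decompose
$$
\ell(f_W)=\ell(0)+[\ell(f_{N_0})-\ell(0)]+\sum_{N_0\le N<N_1}[\ell(f_{2N})-\ell(f_N)]+[\ell(f_W)-\ell(f_{N_1})].
$$
We bound $n^{-1}\mathbb E\langle\xi,\cdot\rangle$ for each term. The term $\ell(0)$ contributes zero.

Under $Q_N$, each $f_N(x_i)$ is conditionally a centered Gaussian with variance at most $\alpha^2G^2/N$. By Jensen's inequality,
$$\mathbb E_{Q_N}\exp\big(N\|f_N\|_n^2/(4\alpha^2G^2)\big)\le\sqrt2. \tag{A.2}$$
Donsker–Varadhan and Lemma 5.3(b) give $\mathbb E\|f_{N_0}\|_n^2\le4\alpha^2G^2(N_0M+1)/N_0$. By Lemma 5.4, the first bracket contributes at most
$$C\alpha(N_0M+1)/\sqrt{N_0n}\le CA\sqrt{M/n}.$$

The sum has at most $\log_2n$ terms. By Lemmas 5.3 and 5.4, each contributes at most
$$C\sqrt{(3NM+1)/n}\cdot A/\sqrt N\le CA\sqrt{M/n}.$$

For the last bracket there are two cases. If $N_1>nN_0/2$, Cauchy–Schwarz bounds its contribution by $A/\sqrt{N_1}\le2A\sqrt{M/n}$. Otherwise $N_1>m/4$. We then apply Lemma 5.4 with $\kappa=Mm$, taking $Z$ to be $W$ together with the auxiliary randomness. This again gives $CA\sqrt{M/n}$. Adding the contributions proves the upper bound.

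**Lower bound.** Take orthonormal inputs and $r=\sqrt{M/(L+1)}\ge1$. Given $\xi$, shift $p_0$ by adding $rn^{-1/2}\sum_i\xi_ix_i$ to each row of $W^1$, $r/\sqrt m$ to each entry of the other hidden matrices, and $r$ to each $a_j$.

The log-density ratio has law $N(Mm/2,Mm)$ under the shifted distribution. Conditioning on the event that it is at most $3Mm/4$, whose probability tends to one, gives a member of $\mathcal P(M)$ for large $m$.

By the law of large numbers and oddness of tanh, the average activation in layer $l$ on $x_i$ tends to $\xi_i\mu_l$. Here $\mu_0=n^{-1/2}$ and
$$\mu_l=\mathbb E\tanh(s_l\zeta+r\mu_{l-1})\ge c\min\{1,r\mu_{l-1}\},$$
for some $s_l\le1$ and $\zeta\sim N(0,1)$. Thus $f_W(x_i)\to\xi_ir\mu_L$ in probability, with $r\mu_L\ge c^L\min\{1,r^{L+1}n^{-1/2}\}$. The Rademacher average tends to $\min\{\frac12,r\mu_L\}$. ∎

### A.6 Proof of Lemma 5.6

By scaling, take $\alpha=1$. Pad the inputs with zeros so that $d\ge k$, and let $B=C\sqrt M$ with $C$ large.

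For a tuple of vectors $u$, write $\|u\|_{\rm op}=\sup_{|v|=1}\|(\langle v,u_i\rangle)_i\|_n$. For a matrix $V$ with $k$ orthonormal columns, put
$$T_V(h)=\big(V^\top h,\ |(I-VV^\top)h|\big)\in\mathbb R^k\times\mathbb R_+ .$$
This map is $1$-Lipschitz and preserves norms. If $V$ consists of the top $k$ eigenvectors of $\sum_iu_iu_i^\top$, we call it *principal* for $u$. In that case $\|(I-VV^\top)u\|_{\rm op}\le\|u\|_n/\sqrt k$.

**Reduction to $k+1$ coordinates.** Write $h_i^l=h^l(x_i)$. We choose $V_l$ as a function of the first $l$ layers, and set
$$u_i^l=T_{V_l}(h_i^l),\qquad\tau_l=\|(I-V_lV_l^\top)h^l\|_{\rm op}.$$
Let $V_0$ be principal for the inputs, so that $\tau_0\le k^{-1/2}$.

Suppose that $\max_i|h_i^l|\le B^l$. Condition on the first $l$ layers and on the standard Gaussian matrix $A=W^{l+1}V_l$. For $\zeta\sim N(0,I_m)$ define
$$\Psi(p,s)=\sigma(Ap+s\zeta)/\sqrt m .$$
Each $h_i^{l+1}$ has the conditional law of $\Psi(u_i^l)$. Let $\mu_i$ be its mean, and let $V_{l+1}$ be principal for $\mu$. Define
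$$\Gamma_{l+1}(p,s)=\mathbb E_\zeta\,T_{V_{l+1}}(\Psi(p,s)).$$
Call a map of this form *admissible* if $\|A\|\le B\sqrt m$. Such a map is $2B$-Lipschitz and satisfies $|\Gamma(u)|\le\mathbb E|\Psi(u)|\le1+2B|u|$.

The tuple $h^{l+1}$ is a $\tau_l/\sqrt m$-Lipschitz function of the remaining Gaussian part of $W^{l+1}$, from $\|\cdot\|_F$ to $\|\cdot\|_n$. Let $T:\mathbb R^m\to\mathbb R^r$ be any $1$-Lipschitz map determined by the conditioning. By the Gaussian Poincaré inequality, each coordinate of $T(\Psi(p,s))$ has variance at most $s^2/m$. Gaussian concentration now shows that, with conditional probability at least $1-e^{-B^2m/2}$,
$$\big\|\big(T(h_i^{l+1})-\mathbb ET(h_i^{l+1})\big)_i\big\|_n\le B^l\sqrt{r/m}+B\tau_l .$$

Apply this to $T_{V_{l+1}}$ and to the linear forms in a $1/2$-net of the unit sphere, of size at most $5^m$. Require also that $\|A\|\le B\sqrt m$, and that $|W^{l+1}h_i^l|\le(B-1)\sqrt m\,|h_i^l|$ for all $i$. Since $k\le m$ and $\log n\le m$, the total failure probability is at most $Ce^{-2Mm}$.

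When none of these events fails, we have $\max_i|h_i^{l+1}|\le B^{l+1}$ and
$$
\|u^{l+1}-\Gamma_{l+1}(u^l)\|_n\le B^l\sqrt{2/k}+B\tau_l,\qquad
\tau_{l+1}\le\frac{\|\mu\|_n}{\sqrt k}+\|h^{l+1}-\mu\|_{\rm op}\le\frac{5B^{l+1}}{\sqrt k}+2B\tau_l .
$$
By induction, $\tau_l\le(7B)^l/\sqrt k$.

Finally, require $|a|\le B\sqrt m$ and put $v=V_L^\top a/\sqrt m$. Then $\|f_W-\langle v,u^L\rangle\|_n\le B\tau_L$. So with probability at least $1-CLe^{-2Mm}$, the vector $f_W$ lies within $(CB)^{L+1}/\sqrt k$ of a vector
$$\big(\langle v,\Gamma_L\circ\dots\circ\Gamma_1(u_i^0)\rangle\big)_i,\qquad|v|\le B,\quad\Gamma_l\text{ admissible}. \tag{A.3}$$

**Covering the vectors (A.3).** All intermediate points in (A.3) have norm at most $D=(3B)^L$. Fix $n$ such points. Write the rows of an admissible $A$ as $r_j\theta_j$, with $r_j\ge0$ and $|\theta_j|=1$. Then $m^{-1}\sum_j(1+r_j)^2\le4kB^2$.

Consider the first $k$ coordinates of $\Gamma$ and the function $\mathbb E|\Psi|^2$. Each is a linear combination, with coefficients of total absolute value at most $4kB^2$, of the functions
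$$
(p,s)\mapsto\mathbb E\Big[\Big(\frac{\sigma(r_j\langle\theta_j,p\rangle+s\zeta_1)}{1+r_j}\Big)^e\Big],\qquad e\in\{1,2\}.
$$
Each of these has the form $\chi(\langle\theta,p\rangle,s)$. Here $\theta$ is a unit vector in $\mathbb R^k$, and $\chi$ is a function on $[-D,D]\times[0,D]$ whose supremum and Lipschitz constant are at most $CD^2$.

For $\epsilon\le1$, such functions have a uniform $\epsilon$-net of log-cardinality at most $(kD/\epsilon)^C$. By Maurey's sampling lemma, the linear combinations have an $\epsilon$-net in $\|\cdot\|_n$ obeying a bound of the same form.

The last coordinate of $\Gamma$ is nearly determined by these $k+1$ functions. Indeed, norm preservation and the variance bound give
$$0\le\mathbb E|\Psi|^2-|\Gamma|^2\le(k+1)D^2/m\le2D^2/k .$$
Take $\epsilon=(kD)^{-C}$ and use $|\sqrt y-\sqrt{y'}|\le\sqrt{|y-y'|}$. It follows that the admissible maps have, on our $n$ points, a $CD/\sqrt k$-net of log-cardinality at most $(kD)^C$. Doubling the radius, we may take the net to consist of admissible maps.

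Choose these nets layer by layer, each time for every tuple of points produced by the earlier nets. Add a $k^{-1/2}$-net for $v$. Each layer multiplies errors by at most $2B$. The result is a $(CM)^{CL}k^{-1/2}$-net for (A.3), of log-cardinality at most $(CM)^{CL}k^C$. ∎

## Appendix B: Proof of Lemmas in Appendix A

### B.1 Proof of Lemma A.1

Put $\epsilon=\mathsf d(K,K')$. The following lemma is proved in Appendix C.

**Lemma B.1.** Every column $Y_j$ of $Y$ satisfies $\|\langle v,Y_j\rangle\|_{\psi_2}\le C\epsilon$ for all unit vectors $v$.

The mean of $Y$ therefore has norm at most $C\epsilon\sqrt m$. It remains to bound $X=Y-\mathbb EY$. Its columns are independent and centered, have norm at most $C$, and have $C\epsilon$-sub-Gaussian marginals.

We use decoupling, as in Vershynin (2012). For a unit $b\in\mathbb R^m$ and a uniformly random subset $I$ of the columns,
$$
|Xb|^2\le C+4\,\mathbb E_I\Big\langle\sum_{j\in I}b_jX_j,\ \sum_{j\notin I}b_jX_j\Big\rangle .
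$$
Fix $b$ and $I$, and condition on the columns outside $I$. The second sum has norm at most $\|X\|$, and the component of the first sum in its direction is $C\epsilon$-sub-Gaussian.

Take a union bound over the $2^m$ subsets and over $b$ in a $1/2$-net of size at most $5^m$. With probability at least $1-e^{-u}$,
$$\|X\|^2/4\le C+C\epsilon\sqrt{m+u}\,\|X\|.$$
Solving this quadratic inequality finishes the proof. ∎

### B.2 Proof of Lemma A.2

Put $A=K/n$ and $\hat A=\hat K/n$. The variance bound for sampling without replacement gives
$$\mathbb E\|\operatorname{diag}K-\operatorname{diag}\hat K\|_n^2\le G^4/N,\qquad\mathbb E\|A-\hat A\|_F^2\le G^4/N.$$
The first term of $\mathsf d$ is at most $\|A^{1/2}-\hat A^{1/2}\|$. By the integral formula for the square root,
$$
\|A^{1/2}-\hat A^{1/2}\|\le\frac1\pi\int_0^\infty\frac{D(\tau)}{\sqrt\tau}\,d\tau,\qquad D(\tau)=\tau\big\|(A+\tau)^{-1}-(\hat A+\tau)^{-1}\big\| .
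$$
Let $E_\tau=(A+\tau)^{-1/2}(\hat A-A)(A+\tau)^{-1/2}$. Then
$$D(\tau)\le\min\big\{1,\ 2\|E_\tau\|,\ \|A-\hat A\|/\tau\big\}.$$
The middle bound follows from a Neumann series when $\|E_\tau\|\le1/2$, and from the first bound otherwise.

The matrices $n^{-1}(A+\tau)^{-1/2}v_jv_j^\top(A+\tau)^{-1/2}$ are positive semidefinite, have norm at most $G^2/\tau$, and average to at most $I$. After centering, their norms and the norm of their variance are at most $G^2/\tau$. The matrix Bernstein inequality for sampling without replacement (Gross and Nesme, 2010) gives
$$\mathbb P(\|E_\tau\|>s)\le2n\exp\big(-N\tau s^2/(4G^2)\big),\qquad 0<s\le1.$$
Consequently,
$$
\big(\mathbb ED(\tau)^2\big)^{1/2}\le C\min\Big\{1,\ \sqrt{\frac{\log(2n)}{N\tau}},\ \frac1{\tau\sqrt N}\Big\}.
$$
Use these three bounds on $(0,1/N)$, $(1/N,1)$ and $(1,\infty)$ respectively, and apply Minkowski's integral inequality. ∎

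## Appendix C: Proof of the Auxiliary Lemma in Appendix B

*Proof of Lemma B.1.* The function $\chi$ and its first three derivatives are bounded by $C$. Represent the coupling as $z_i=\langle r_i,y\rangle$ and $z_i'=\langle r_i+e_i,y\rangle$, where $y\sim\gamma=N(0,I_{2n})$. Put $\delta_i=|r_i+e_i|^2-|r_i|^2$. By the definition of $\mathsf d$,
$$
\|(\langle e_i,w\rangle)_i\|_n\le\epsilon|w|\ \text{ for all }w,\qquad\|\delta\|_n\le\epsilon. \tag{C.1}
$$
It suffices to prove that every distribution $\nu$ with bounded density relative to $\gamma$ satisfies
$$
\big\|\mathbb E_{y\sim\nu}[\chi(z')-\chi(z)]\big\|_n\le C\epsilon\Big(1+\sqrt{D_{\rm KL}(\nu\|\gamma)}\Big). \tag{C.2}
$$
Indeed, let $\nu$ be $\gamma$ conditioned on an event $F=\{\pm\langle v,Y_j\rangle>u\}$ of positive probability. Then (C.2) gives $u\le C\epsilon(1+\sqrt{\log(1/\gamma(F))})$, which is the required tail bound.

**Frequency decomposition.** The Littlewood–Paley decomposition writes $\chi=\sum_{q\ge0}\chi_q$, where $\chi_q$ has spectrum in $[-2^{q+1},2^{q+1}]$ and $\|\chi_q\|_\infty\le C8^{-q}$. Fix $q$, and put $t=4^{-q}$ and $\kappa=e^t$.

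For $s\ge-(\kappa^2-1)G^2$, let $g_s$ be the image of $\chi_q$ under the Fourier multiplier $e^{-s\omega^2/2}$. Then $\partial_sg_s=g_s''/2$. For $s\ge0$ this is Gaussian convolution. For negative $s$ we have $|s|\le C4^{-q}$, so a smooth cutoff of the multiplier at frequency scale $2^q$ has a kernel of bounded $L^1$ norm. In both cases, Bernstein's inequality for band-limited functions gives
$$\|g_s'\|_\infty\le C4^{-q},\qquad\|g_s''\|_\infty\le C2^{-q}. \tag{C.3}$$

**Smoothing the measure.** For $y\sim\nu$ and an independent $\zeta\sim\gamma$, let $\tilde y=\kappa^{-1}(y+\sqrt{\kappa^2-1}\,\zeta)$. Its law is the Ornstein–Uhlenbeck evolution of $\nu$ at time $t$. Let $\varphi$ be its density relative to $\gamma$, and put $w=\nabla\log\varphi(\tilde y)$.

Along this evolution, the relative Fisher information is nonincreasing, and its time integral equals the decrease in KL-divergence (Bakry et al., 2014). Hence
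$$\mathbb E|w|^2\le D_{\rm KL}(\nu\|\gamma)/t=4^qD_{\rm KL}(\nu\|\gamma). \tag{C.4}$$

**Interpolation.** For $\theta\in[0,1]$, let $r_i^\theta=r_i+\theta e_i$ and
$$
s_i(\theta)=|r_i|^2+\theta\delta_i-\kappa^2|r_i^\theta|^2,\qquad U_i(\theta)=\mathbb E\,g_{s_i(\theta)}\big(\kappa\langle r_i^\theta,\tilde y\rangle\big).
$$
By convexity, $|r_i^\theta|^2\le|r_i|^2+\theta\delta_i\le G^2$, so $s_i(\theta)$ is in the permitted range. At the endpoints, the backward heat flow exactly cancels the noise $\zeta$. Thus $U_i(0)=\mathbb E_\nu\chi_q(z_i)$ and $U_i(1)=\mathbb E_\nu\chi_q(z_i')$.

Suppressing the arguments of $g$, Gaussian integration by parts gives
$$\mathbb E[g'\langle e_i,\tilde y\rangle]=\kappa\langle e_i,r_i^\theta\rangle\,\mathbb Eg''+\mathbb E[g'\langle e_i,w\rangle].$$
Since $s_i'=\delta_i-2\kappa^2\langle e_i,r_i^\theta\rangle$, the terms containing $\langle e_i,r_i^\theta\rangle$ cancel in the derivative:
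$$U_i'(\theta)=\kappa\,\mathbb E[g'\langle e_i,w\rangle]+\tfrac12\delta_i\,\mathbb Eg'' .$$
By (C.1), (C.3) and (C.4),
$$\|U(1)-U(0)\|_n\le C2^{-q}\epsilon\Big(\sqrt{D_{\rm KL}(\nu\|\gamma)}+1\Big).$$
Summing over $q$ proves (C.2). ∎
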